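# On the limitations of data-based price discrimination: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who sets prices from $n$ observations earns less than one who knows the distribution of valuations. How much less? Xie, Zhu and Shishkin (2025) show that the minimax shortfall is of order $n^{-1/2}$ under third-degree price discrimination with a continuous covariate and of order $n^{-2/3}$ under uniform pricing, and that empirical revenue maximization attains both rates. This paper gives a short proof of these results. The upper bounds follow from a deterministic comparison with a histogram and Doob's $L_2$ inequality. The lower bounds follow from a sign flip and the Cauchy–Schwarz inequality. All bounds have explicit constants and hold at every sample size.

## 1 Introduction

Learning prices from data involves a trade-off. Third-degree price discrimination (3PD) lets the seller exploit a covariate $X$ that is informative about the valuation $Y$, but it leaves fewer observations for each price. Xie, Zhu and Shishkin (2025), henceforth XZS, determine the cost. Their $K$-markets empirical revenue maximization (ERM) strategy cuts the range of $X$ into $K$ equal intervals and charges the empirically best price in each. With $K\asymp n^{1/4}$, its revenue deficiency is $O(n^{-1/2})$, and no strategy has a better worst-case rate. For uniform pricing the corresponding rate is $n^{-2/3}$.

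How much machinery do these conclusions require? The upper bounds of XZS use VC-subgraph classes, an entropy integral, the Talagrand–Bousquet inequality, a peeling argument, and a tail bound on the number of observations in each market. Their lower bounds use a case analysis of a piecewise linear density, Le Cam's method, the Gilbert–Varshamov bound, and Fano's inequality.

Our upper bound starts from the fact that a chord slope of the empirical revenue curve equals a sale frequency minus a price times the height of a histogram bar. Fix any $t>0$. Either the ERM price is within $t$ of the optimal price, or its error is controlled by the error of a bar of width greater than $t$ that has the optimal price as an endpoint. The relative errors of nested bars form a martingale. In mean square, the worst bar is therefore only a constant factor worse than the narrowest, which contains about $nt/K$ observations. This gives

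$$
\mathbb E(\text{price error})^2\ \lesssim\ \frac1{K^2}+t^2+\frac K{nt}.
$$

The right side is the usual risk bound for a histogram with cells of size $t\times 1/K$. Taking $t\asymp 1/K\asymp n^{-1/4}$ gives $n^{-1/2}$. Without a covariate, the first term is absent and $K=1$, which gives $n^{-2/3}$. The argument needs only second moments and a single scale $t$.

For the lower bounds, we perturb the uniform distribution function so that the marginal revenue at price $1/2$ can be read off directly. One inequality then shows that no strategy prices well under both signs of the perturbation. It yields all three lower bounds.

We prove Theorems 1–5 and Corollary 1 of XZS, and we keep their numbering. Two statements become slightly stronger: Theorem 1 loses an exponential remainder and a restriction on $K$, and Theorem 3 holds up to the boundary of the covariate space.

### 1.1 Related literature

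**Pricing from samples.** Huang, Mansour and Roughgarden (2018) obtain the sample complexity $\epsilon^{-3/2}$, up to a logarithm, for uniform pricing under a monotone hazard rate. They combine the curvature of revenue with the cancellation of estimation errors at nearby prices, as we do. Dai, Lin and Slivkins (2026) obtain the same exponent, again up to logarithms, under a curvature condition. They also use the decomposition of a revenue difference into a tail term and an interval term.

Jin, Tang, Wang and Zhang (2026) remove the logarithm under a monotone hazard rate by applying an exponential estimate for nested intervals to dyadic ranges of the revenue loss. They also use the martingale of our Lemma C.2, with Doob's inequality, to prove a multiplicative Dvoretzky–Kiefer–Wolfowitz inequality. These results concern a single price. Our argument needs neither exponential estimates nor a sum over ranges, and it treats the covariate in the same step. For the 3PD theorem, we know of no earlier proof other than that of XZS.

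**Shape-constrained estimation and minimax bounds.** None of our tools is new. Kim and Pollard (1990) develop the general theory of cube-root rates. Groeneboom, Hooghiemstra and Lopuhaä (1999) control an argmax associated with the Grenander estimator through the martingale of relative frequencies of intervals with a common endpoint. That is the closest antecedent of our upper bound. Comparing an untuned estimator with a histogram or local average of freely chosen width is an idea from Birgé (1989) and Zhang (2002). Our lower bound is the affinity argument of Le Cam (1973) with the averaging over signs of Assouad (1983); see Tsybakov (2009, Chapter 2). The contribution here is the short reduction of the pricing theorems to these ideas.

## 2 Setup

The pair $(Y,X)$ takes values in $[0,1]^2$. Write $F(y|x)$ and $f(y|x)$ for the conditional distribution function and density of $Y$, and $f_X$ for the density of $X$. The revenue from price $y$ at covariate value $x$, and the expected revenue from a measurable pricing function $p:[0,1]\to[0,1]$, are

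$$
r(y,x)=y\,(1-F(y|x)),\qquad R(p)=\int_0^1 r(p(x),x)f_X(x)\,dx .
$$

Let $p_D^*(x)$ maximize $r(\cdot,x)$, and let $p_U^*$ maximize $R$ over constant prices. Subscripts on $r$ denote partial derivatives, so

$$
r_y=1-F-yf,\qquad r_{yy}=-2f-y\,\partial_yf,\qquad r_{yx}=-\partial_xF-y\,\partial_xf .
$$

The assumptions are those of XZS.

**Assumption 1.** The seller observes $n$ independent copies $(Y_i,X_i)$ of $(Y,X)$. In the uniform pricing problem she observes only the $Y_i$.

**Assumption 2.** For given positive constants $C_0,C^*,\overline C,\underline C,\overline C'$, the class $\mathcal F$ consists of all joint distributions with the following properties.

- (i) For every $x$, the density $f(\cdot|x)$ is $C_0$-Lipschitz.
- (ii) For every $x$, we have $r_{yy}(\cdot,x)\le -C^*$ a.e.
- (iii) For every $x$, we have $p_D^*(x)\in(0,1)$.
- (iv) $F$ and $f$ are continuously differentiable in $(y,x)$ near the graph of $p_D^*$.
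- (v) For every $x$, we have $|r_{yy}(\cdot,x)|\le\overline C$ a.e. Also, $|r_{yx}|\le\overline C$ a.e.
- (vi) $\underline C\le f_X\le\overline C'$.

As in the proof of XZS, the role of (iv) is to make $r_y$ continuously differentiable near the graph of $p_D^*$. We use it for nothing else.

**Assumption 3.** The class $\mathcal F^U$ consists of all distributions of $Y$ that satisfy (i)–(v) when $X$ is taken independent of $Y$.

**Notation.** We put $\kappa=\overline C/C^*$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on those in Assumption 2. Expectations are over the sample unless stated otherwise.

## 3 The $K$-markets ERM strategy

### 3.1 Price discrimination

Partition $[0,1]$ into intervals $I_1,\dots,I_K$ of length $1/K$. For $x\in I_k$, the strategy charges

$$
\hat p_D(x)\in\operatorname*{arg\,max}_{p\in[0,1]}\ p\cdot\#\{i:Y_i\ge p,\ X_i\in I_k\}.
$$

Ties are broken by any measurable rule. In particular, an empty market may receive any price. Define

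$$
\Delta_{n,K}=\frac{12\kappa^4}{K^2}+18\kappa^2\Big(\frac{K}{\underline C\,n}\Big)^{2/3}.
$$

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for all $n,K\ge1$ and every distribution in $\mathcal F$.*

*(i) For every $x_0\in[0,1]$,*

$$
r(p_D^*(x_0),x_0)-\mathbb E\,r(\hat p_D(x_0),x_0)\le \tfrac12\overline C\,\Delta_{n,K}.
$$

*(ii) The expected revenue satisfies*

$$
R(p_D^*)-\mathbb E R(\hat p_D)\le\tfrac12\overline C\,\Delta_{n,K}.
$$

*Both bounds are $O(n^{-1/2})$ when $K\asymp n^{1/4}$.*

### 3.2 Uniform pricing

The uniform ERM price $\hat p_U$ is the case $K=1$.

**Corollary 1.** *Under Assumptions 1 and 3, for all $n\ge1$ and every distribution in $\mathcal F^U$,*

$$
R(p_U^*)-\mathbb ER(\hat p_U)\le 9\,\overline C\kappa^2\,n^{-2/3}.
$$

### 3.3 Welfare analysis

The welfare generated by a pricing function $p$ is

$$
W(p)=\int_0^1\int_{p(x)}^1 y f(y|x)\,dy\,f_X(x)\,dx.
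$$

**Theorem 2.** *Let Assumption 1 hold.*

*(i) On $\mathcal F$, we have $\mathbb E|W(\hat p_D)-W(p_D^*)|\le\frac12\overline C\,\Delta_{n,K}^{1/2}$, which is $O(n^{-1/4})$ when $K\asymp n^{1/4}$.*

*(ii) On $\mathcal F^U$, we have $\mathbb E|W(\hat p_U)-W(p_U^*)|\le 3\,\overline C\kappa\,n^{-1/3}$.*

The results of this section are proved in Appendix A.

## 4 Information-theoretic limits

A data-based strategy $\check p$ is a measurable map from the sample and a covariate value to a price. The minimax deficiencies for 3PD are

$$
\begin{aligned}
\mathscr R_n^D(x_0;\mathcal F)&=\inf_{\check p}\sup_{\mathcal F}\ \big[r(p_D^*(x_0),x_0)-\mathbb E\,r(\check p(x_0),x_0)\big],\\
\mathscr R_n^D(\mathcal F)&=\inf_{\check p}\sup_{\mathcal F}\ \big[R(p_D^*)-\mathbb ER(\check p)\big].
\end{aligned}
$$

For uniform pricing, $\mathscr R_n^U(\mathcal F^U)=\inf_{\check p}\sup_{\mathcal F^U}[R(p_U^*)-\mathbb ER(\check p)]$, where $\check p$ depends on $Y_1,\dots,Y_n$ alone.

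The lower bounds hold when

$$
C^*<2<\overline C,\qquad \underline C\le1\le\overline C'. \tag{1}
$$

**Remark.** XZS state the condition $C^*<2$. The rest of (1) is implicit in their construction and is necessary. If $\underline C>1$ or $\overline C'<1$, no density satisfies (vi). If $\overline C\le2$, Lemma C.1(i) forces $f\equiv1$, so there is nothing to learn.

The constants in the lower bounds are

$$
\varepsilon=\min\Big\{\frac14,\ C_0,\ \frac{2-C^*}3,\ \frac{\overline C-2}3\Big\},\qquad a=\frac{\varepsilon}{48},\qquad c=\frac{C^*a^2}{32\,\overline C^{\,2}}.
$$

### 4.1 Price discrimination

**Theorem 3** (Pointwise revenue). *Under Assumptions 1 and 2 and condition (1), for all $n\ge1$ and $x_0\in[0,1]$,*

$$
\mathscr R_n^D(x_0;\mathcal F)\ge \frac c4\,n^{-1/2}.
$$

**Theorem 4** (Expected revenue). *Under the same conditions, for all $n\ge1$,*

$$
\mathscr R_n^D(\mathcal F)\ge\frac{3c}{32}\,n^{-1/2}.
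$$

### 4.2 Uniform pricing

**Theorem 5.** *Under Assumptions 1 and 3 with $C^*<2<\overline C$, for all $n\ge1$,*

$$
\mathscr R_n^U(\mathcal F^U)\ge c\,n^{-2/3}.
$$

### 4.3 Sketch of the proofs

Change the uniform density by an amount of order $h$, for valuations within $h/2$ of $1/2$ and covariates in an interval of length $w$. The optimal price on that interval moves by order $h$, in a direction determined by the sign of the change. If $nh^3w\le1$, the sample does not reliably reveal the sign, and the seller loses order $h^2$ there.

Uniform pricing corresponds to $w=1$. Price discrimination allows $w=h$, with a separate sign on each interval. Appendix B gives the details.

## 5 Discussion

XZS ask for a finite sample size beyond which data-based 3PD earns more than uniform pricing, and they identify explicit constants as the obstacle. Theorem 1 provides a sufficient condition. Suppose $G=R(p_D^*)-R(p_U^*)>0$, and take $K=\lceil n^{1/4}\rceil\le2n^{1/4}$. Then $\mathbb ER(\hat p_D)>R(p_U^*)$ whenever

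$$
n>\frac{\overline C^{\,2}}{G^2}\Big(6\kappa^4+9\kappa^2(2/\underline C)^{2/3}\Big)^2 .
$$

Beyond this threshold the $K$-markets strategy beats every uniform strategy in expectation. The constants have not been optimized, and we do not address the open problem of XZS on comparisons in small samples.

## Appendix A. Proofs for upper bounds

Every upper bound follows from one statement about a single market. Its proof uses the calculus facts in Lemma C.1 and the martingale bound in Lemma C.2.

**Lemma A.1.** *Let Assumptions 1 and 2 hold, and let $I$ be an interval with $m=\mathbb P(X\in I)>0$. Suppose $q\in[0,1]$ satisfies $|p_D^*(x)-q|\le\omega$ for all $x\in I$. Then the ERM price $\hat p$ for market $I$ satisfies*

$$
\mathbb E(\hat p-q)^2\le 12\kappa^2\omega^2+18\kappa^2(nm)^{-2/3}.
$$

*Proof.* For Borel sets $A\subset[0,1]$, put

$$
\mu(A)=\mathbb P(Y\in A,X\in I),\qquad \hat\mu(A)=\frac1n\sum_{i=1}^n\mathbf 1\{Y_i\in A,X_i\in I\},\qquad \nu=\hat\mu-\mu .
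$$

The price $\hat p$ maximizes $p\,\hat\mu[p,1]$, even when the market is empty. Let $d=|\hat p-q|$ and $J_p=[\min(p,q),\max(p,q))$. By Lemma C.1(i),

$$
\frac m\kappa\,|p-q|\le\mu(J_p)\le\frac{m\overline C}2\,|p-q|. \tag{2}
$$

Fix $t\in(0,1]$ and define

$$
V=\frac{|\nu[q,1]|}m,\qquad M=\sup_{p\in[0,1],\ |p-q|>t}\frac{|\nu(J_p)|}{\mu(J_p)},
$$

where an empty supremum is zero.

**Step 1: a deterministic bound.** We have

$$
\begin{aligned}
m\Big(\frac{C^*}2d^2-\overline C\omega d\Big)
&\le q\,\mu[q,1]-\hat p\,\mu[\hat p,1]\\
&\le \hat p\,\nu[\hat p,1]-q\,\nu[q,1]\\
&\le d\,|\nu[q,1]|+|\nu(J_{\hat p})| .
\end{aligned} \tag{3}
$$

The first line is Lemma C.1(ii) integrated against $f_X$ over $I$. The second is the optimality of $\hat p$. The third holds because $\nu[\hat p,1]=\nu[q,1]\pm\nu(J_{\hat p})$ and $\hat p\le1$.

If $d>t$, then by (2) the last line is at most $md\,(V+\overline CM/2)$. Divide by $mC^*d/2$ and use $2/C^*\le\kappa$. Whether or not $d>t$, we obtain

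$$
d\le\max\{t,\ \kappa(2\omega+V+M)\}. \tag{4}
$$

**Step 2: second moments.** The binomial variance gives $\mathbb EV^2\le 1/(nm)\le\kappa/(nmt)$.

The sets $J_p\times I$ are nested for $p>q+t$, and also for $p<q-t$. By (2), each has probability at least $mt/\kappa$. Since $\hat\mu(J_p)$ and $\mu(J_p)$ are left-continuous in $p$, the supremum defining $M$ may be restricted to rational $p$. Applying Lemma C.2 to each of the two families gives $\mathbb EM^2\le8\kappa/(nmt)$.

Squaring (4) and taking expectations,

$$
\mathbb Ed^2\le t^2+3\kappa^2\big(4\omega^2+\mathbb EV^2+\mathbb EM^2\big)\le12\kappa^2\omega^2+t^2+\frac{27\kappa^3}{nmt}.
$$

The final bound also holds for $t>1$, because $d\le1$. Take $t=3\kappa(nm)^{-1/3}$. ∎

*Proof of Theorem 1.* Apply Lemma A.1 to the market containing $x_0$, with $q=p_D^*(x_0)$. Here $m\ge\underline C/K$, and Lemma C.1(iii) allows $\omega=\kappa/K$. Hence

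$$
\mathbb E\big(\hat p_D(x_0)-p_D^*(x_0)\big)^2\le\Delta_{n,K}\qquad\text{for every }x_0. \tag{5}
$$

By Lemma C.1(ii), the revenue loss at $x_0$ is at most $\overline C/2$ times the squared price error. This proves (i), and integrating against $f_X$ proves (ii). ∎

*Proof of Corollary 1.* Adjoin an independent uniform covariate, so that Assumption 2 holds with $\underline C=\overline C'=1$ and $p_D^*\equiv p_U^*$. Lemma A.1 with $I=[0,1]$, $q=p_U^*$ and $\omega=0$ gives

$$
\mathbb E(\hat p_U-p_U^*)^2\le18\kappa^2n^{-2/3}. \tag{6}
$$

Multiply by $\overline C/2$ as before. ∎

*Proof of Theorem 2.* Since $f\le\overline C/2$, any two pricing functions satisfy

$$
|W(p_1)-W(p_2)|\le\frac{\overline C}2\int_0^1|p_1(x)-p_2(x)|f_X(x)\,dx .
$$

Take expectations and apply the Cauchy–Schwarz inequality together with (5) or (6). ∎

**Remark.** We count a buyer with $Y_i=p$ as a sale, so that the empirical maximum is attained. In their computations, XZS count only $Y_i>p$ and maximize over the observed valuations. Almost surely there are no ties, so their price maximizes $p\,\hat\mu[p,1]$ to within $1/n$. This adds $1/n$ to the last two lines of (3), and at most $\kappa/(nmt)$ to the right side of (4). For the chosen $t$, that term is at most $t$ whenever $t\le1$. Only the numerical constants change.

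## Appendix B. Proofs for lower bounds

Let $\psi(u)=au(1-4u^2)^3$ for $|u|\le1/2$, and let $\psi(u)=0$ otherwise. This function is twice continuously differentiable, with

$$
\psi(0)=0,\qquad \psi'(0)=a,\qquad |\psi|,\ |\psi'|,\ |\psi''|\le48a=\varepsilon .
$$

Fix $h\in(0,1]$. Call $g:[0,1]\to[-1,1]$ *admissible* if it is continuously differentiable and $|g'|\le4/h$. For such $g$, let $X$ be uniform and set

$$
F_g(y|x)=y+h^2g(x)\,\psi\Big(\frac{y-1/2}h\Big),\qquad f_g(y|x)=1+h\,g(x)\,\psi'\Big(\frac{y-1/2}h\Big).
$$

This defines a member of $\mathcal F$. Indeed, $F_g(0|x)=0$ and $F_g(1|x)=1$, both $F_g$ and $f_g$ are continuously differentiable, and

$$
|f_g-1|\le\varepsilon h,\qquad|\partial_yf_g|\le\varepsilon,\qquad|r_{yy}+2|\le3\varepsilon,\qquad|r_{yx}|\le8\varepsilon\le2 .
$$

The optimal price $p_g(x)$ is interior because $r(\cdot,x)$ is strictly concave and vanishes at $0$ and $1$.

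Fix any strategy $\check p$. Write $D_g(x)=r(p_g(x),x)-\mathbb E_g\,r(\check p(x),x)$ for its deficiency at $x$ under this distribution.

**Lemma B.1.** *Let $g$ and $\tilde g$ be admissible, with $\tilde g=-g$ on an interval $B$ and $\tilde g=g$ elsewhere. If $nh^3|B|\le1$, then*

$$
\tfrac12\big(D_g(x)+D_{\tilde g}(x)\big)\ge c\,h^2g(x)^2\qquad\text{for all }x\in B.
$$

*Proof.* Fix $x\in B$. The marginal revenue $r_y(1/2,x)$ equals $-ahg(x)/2$ under $g$ and $ahg(x)/2$ under $\tilde g$. Marginal revenue is decreasing and $\overline C$-Lipschitz, so the two optimal prices lie on opposite sides of $1/2$, and

$$
|p_g(x)-p_{\tilde g}(x)|\ge ah|g(x)|/\overline C .
$$

For covariates in $B$, the two conditional densities are $1\pm v$, where $|v|\le\varepsilon h$ and $v$ vanishes outside an interval of valuations of length $h$. For other covariates the densities agree. Let $L$ and $\tilde L$ be the two densities of the whole sample. Since $\sqrt{1-v^2}\ge1-v^2$,

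$$
\int\sqrt{L\tilde L}=\Big(\iint\sqrt{f_gf_{\tilde g}}\Big)^n\ge\big(1-\varepsilon^2h^3|B|\big)^n\ge1-\varepsilon^2\ge\frac12 .
$$

The triangle inequality, the Cauchy–Schwarz inequality and Lemma C.1(ii) now give, in turn,

$$
\begin{aligned}
\frac{ah|g(x)|}{2\overline C}
&\le\int\big(|\check p(x)-p_g(x)|+|\check p(x)-p_{\tilde g}(x)|\big)\sqrt{L\tilde L}\\
&\le\sqrt{\mathbb E_g(\check p(x)-p_g(x))^2}+\sqrt{\mathbb E_{\tilde g}(\check p(x)-p_{\tilde g}(x))^2}\\
&\le2\sqrt{\big(D_g(x)+D_{\tilde g}(x)\big)/C^*}.
\end{aligned}
$$

Squaring proves the lemma. ∎

*Proof of Theorems 3 and 4.* Fix $x_0\in[0,1]$ and take $h=1/\lceil n^{1/4}\rceil$. Then $nh^4\le1$ and $h^2\ge n^{-1/2}/4$.

The zeros of $\cos^2(\pi(x-x_0)/h)$ cut $[0,1]$ into finitely many intervals $B_j$ of length at most $h$. For each vector of signs $\sigma=(\sigma_j)$, set

$$
g_\sigma(x)=\sigma_j\cos^2\big(\pi(x-x_0)/h\big),\qquad x\in B_j .
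$$

Each $g_\sigma$ is admissible, because $\cos^2$ and its derivative vanish where the intervals meet.

For $x\in B_j$, pair each $\sigma$ with the vector obtained by flipping $\sigma_j$, and apply Lemma B.1 to each pair. Averaging over all $\sigma$ gives

$$
\operatorname*{ave}_\sigma D_{g_\sigma}(x)\ge c\,h^2\cos^4\big(\pi(x-x_0)/h\big)\qquad\text{for all }x\in[0,1].
$$

A supremum over $\mathcal F$ is at least an average over $\sigma$. Setting $x=x_0$ therefore proves Theorem 3. Integrating over $x$ proves Theorem 4: the covariate is uniform, and the right side integrates to $3ch^2/8$ because $1/h$ is an integer. ∎

*Proof of Theorem 5.* Take $\underline C=\overline C'=1$, $h=n^{-1/3}$, $B=[0,1]$, $g\equiv1$ and $\tilde g\equiv-1$. Under both distributions, $Y$ is independent of $X$ and its law belongs to $\mathcal F^U$. For a uniform strategy, $D_g$ and $D_{\tilde g}$ are then its two uniform pricing deficiencies. By Lemma B.1, one of them is at least $c\,n^{-2/3}$. ∎

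## Appendix C. Auxiliary lemmas

**Lemma C.1.** *Every distribution in $\mathcal F$ has the following properties.*

*(i) $C^*/2\le f\le\overline C/2$. Consequently $C^*\le2\le\overline C$ and $1\le 2/C^*\le\kappa$.*

*(ii) For all $p,q,x\in[0,1]$, we have $|r_y(q,x)|\le\overline C\,|q-p_D^*(x)|$ and*

$$
\frac{C^*}2(p-q)^2\le r(q,x)-r(p,x)+r_y(q,x)(p-q)\le\frac{\overline C}2(p-q)^2 .
$$

*In particular, the linear term vanishes when $q=p_D^*(x)$.*

*(iii) $p_D^*$ is $\kappa$-Lipschitz.*

*Proof.* (i) The function $y\mapsto y^2f(y|x)$ is Lipschitz, and its derivative $-y\,r_{yy}(y,x)$ lies in $[C^*y,\overline Cy]$ a.e. Integrating from $0$ gives the bounds on $f$, which extend to $y=0$ by continuity. The rest follows because $f(\cdot|x)$ integrates to one.

(ii) The function $r_y(\cdot,x)$ is Lipschitz, has derivative in $[-\overline C,-C^*]$ a.e., and vanishes at $p_D^*(x)$. Integrate once for the first claim and twice for the second.

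(iii) The price $p_D^*(x)$ is the unique zero of the strictly decreasing function $r_y(\cdot,x)$. Near the graph of $p_D^*$, the function $r_y$ is continuously differentiable, so the a.e. bounds on its derivatives hold everywhere there. Thus $p_D^*$ is continuous on $[0,1]$, and the implicit function theorem gives $|(p_D^*)'|=|r_{yx}/r_{yy}|\le\kappa$ on $(0,1)$. This step is the same as in XZS. ∎

**Lemma C.2.** *Let $P_n$ be the empirical measure of independent draws $Z_1,\dots,Z_n$ from $P$. Let $\mathcal A$ be a countable family of measurable sets, totally ordered by inclusion, with $P(A)\ge b>0$ for all $A\in\mathcal A$. Then*

$$
\mathbb E\sup_{A\in\mathcal A}\Big(\frac{P_n(A)}{P(A)}-1\Big)^2\le\frac4{nb}.
$$

*Proof.* By monotone convergence, it suffices to treat a finite family $A_1\supset\dots\supset A_\ell$. Condition on which observations lie in each of $A_1,\dots,A_j$. An observation in $A_j$ then lies in $A_{j+1}$ with probability $P(A_{j+1})/P(A_j)$, and no other observation can. Hence $S_j=P_n(A_j)/P(A_j)-1$ is a martingale. With $S^*=\max_j|S_j|$, Doob's $L_2$ inequality gives

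$$
\mathbb E(S^*)^2\le4\,\mathbb ES_\ell^2=\frac{4(1-P(A_\ell))}{nP(A_\ell)}\le\frac4{nb}.
$$

For completeness, we recall the proof of Doob's inequality. Splitting according to the first $j$ with $|S_j|>\lambda$ gives $\lambda\,\mathbb P(S^*>\lambda)\le\mathbb E[|S_\ell|\mathbf 1\{S^*>\lambda\}]$. Integrating over $\lambda>0$ gives $\mathbb E(S^*)^2\le2\,\mathbb E[|S_\ell|S^*]$. Since $S^*$ is bounded, the Cauchy–Schwarz inequality finishes the proof. ∎

## References

Assouad, P. (1983). Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences de Paris, Série I* 296, 1021–1024.

Birgé, L. (1989). The Grenander estimator: A nonasymptotic approach. *Annals of Statistics* 17, 1532–1549.

Dai, Y., T. Lin and A. Slivkins (2026). The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345.

Groeneboom, P., G. Hooghiemstra and H. P. Lopuhaä (1999). Asymptotic normality of the $L_1$ error of the Grenander estimator. *Annals of Statistics* 27, 1316–1347.

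Huang, Z., Y. Mansour and T. Roughgarden (2018). Making the most of your samples. *SIAM Journal on Computing* 47, 651–674.

Jin, Y., W. Tang, Y. Wang and M. Zhang (2026). Query-sample tradeoffs for revenue maximization. arXiv:2611.31982.

Kim, J. and D. Pollard (1990). Cube root asymptotics. *Annals of Statistics* 18, 191–219.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics* 1, 38–53.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xie, H., Y. Zhu and D. Shishkin (2025). On the limitations of data-based price discrimination. *Theoretical Economics* 20, 303–351. arXiv:2204.12723.

Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Annals of Statistics* 30, 528–555.
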